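# Log-normality of Estimated State Values from the Binomial Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tang and Yao stated that the estimated value of a long chain is approximately log-normal, with parameters found by matching mean and variance. This paper gives a short and complete proof. The binomial series shows that each factor of the estimate has nearly the same Mellin transform as its moment-matched log-normal. Multiplying these transforms yields the distribution and its parameters at once. We also make explicit a sample-size condition without which the statement is false. For homogeneous chains with length $n\to\infty$ and $N$ observations per state, the statement holds if and only if $n=o(N^3)$, and the proof covers this whole range.

## 1 Introduction

A reinforcement learning agent ranks policies by values estimated from finitely many transitions, so its decisions depend on how these estimates are distributed. Their bias and variance were studied in [1, 2]. Zhang, Tang and Yao [3], following their computation of values in chains [4], turned to skewness. Their main result [3, Theorem 3.7] says that in a sufficiently long chain of the type they call $M_0$, the estimate $\hat V_1$ is approximately log-normal with moment-matched parameters.

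Their argument factorises $\hat V_1$, applies the central limit theorem to the logarithms of the factors, computes moments with the delta method, and converts these moments into parameters. Two steps are left open. A random factor vanishes with positive probability, so its logarithm has no moments. Also, the central limit theorem centres $\ln\hat V_1$ using moments of logarithms, whereas the stated parameters use moments of the factors themselves. Section 4 shows that either issue can make the conclusion fail.

This paper avoids both steps by expanding powers of the factors instead of their logarithms. A log-normal variable with mean $1$ and variance $v$ has $z$-th moment $(1+v)^{\binom z2}$. A factor $1+\xi$ with the same mean and variance has $z$-th moment $\mathbb E(1+\xi)^z$. By the binomial series, both begin with $1+\binom z2v$. The proof bounds the two remainders and multiplies over the chain. It uses neither the central limit theorem nor the delta method, and the parameters need no separate identification. No lemma of [3] is assumed.

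The tools are classical. Mellin transforms were developed for products of random variables by Epstein [5] and Zolotarev [6], and Bakštys [7] studied convergence of products to the log-normal law. Comparing transforms one factor at a time comes from the textbook proof of Lindeberg's theorem [8, Section 27]. The closest rigorous result we know is by Bérard, Del Moral and Doucet [9], for particle estimates of normalising constants with $N$ proportional to $n$. They allow dependent factors but exclude vanishing ones. Their proof expands the logarithm, controls the quadratic terms, and applies a martingale central limit theorem. We know of no earlier complete proof of the theorem of [3].

Section 2 makes the statement precise, and Section 3 proves it. Section 4, which the proof does not need, discusses skewness and the range in which the statement is true.

## 2 Preliminaries

Fix a discount factor $\gamma\in(0,1)$. Constants in $O(\cdot)$ depend only on $\gamma$, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

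An $M_0$ chain of length $n=|\tilde w|$ has states $1,\dots,n$. From $j<n$, the agent advances to $j+1$ with probability $p_j\in(0,1]$ and otherwise stays at $j$. From $n$, it moves to $k\le n$ with probability $p_{n,k}$, or leaves the chain for good. One transition out of $n$, of either kind and with probability $p_n>0$, pays reward $1$. All others pay $0$.

As in the calculations and experiments of [3], a fixed number $N_j\ge1$ of transitions is observed at state $j$, all independently. Writing $\hat p$ for empirical frequencies, the estimated values solve the Bellman equations

$$\hat V_j=\gamma\big(\hat p_j\hat V_{j+1}+(1-\hat p_j)\hat V_j\big)\quad(j<n),\qquad \hat V_n=\hat p_n+\gamma\sum_{k\le n}\hat p_{n,k}\hat V_k. \tag{1}$$

The first equation reads $\hat V_j=f(\hat p_j)\hat V_{j+1}$, where $f(x)=\gamma x/(1-\gamma+\gamma x)$. Put $\hat D_j=f(\hat p_j)$ for $j<n$, and $\hat D_n=\gamma\hat V_n$. These are the joint dynamic effects of [3], and

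$$\hat V_1=A\prod_{j\le n}(1+\xi_j),\qquad\text{where}\quad A=\frac1\gamma\prod_{j\le n}\mathbb E\hat D_j,\quad \xi_j=\frac{\hat D_j}{\mathbb E\hat D_j}-1. \tag{2}$$

Let $v_j=\mathbb E\xi_j^2$. The log-normal distribution in [3, Theorem 3.7] is the one with mean $A$ and variance $A^2\big(\prod_j(1+v_j)-1\big)$. Its parameters are

$$\sigma^2=\sum_{j\le n}\ln(1+v_j),\qquad \mu=\ln A-\sigma^2/2. \tag{3}$$

If state $n$ cannot return to an earlier state, all factors are independent, and this mean and variance are exactly those of $\hat V_1$. The proof also covers chains with such returns.

Let $\Phi$ be the standard normal distribution function. Along a sequence of chains, we write $\hat V_1\mathrel{\dot\sim}\ln\mathcal N(\mu,\sigma^2)$ if

$$\sup_{x>0}\Big|\Pr(\hat V_1\le x)-\Phi\Big(\frac{\ln x-\mu}{\sigma}\Big)\Big|\longrightarrow0.$$

The symbol is not defined in [3], but this is the sense on which its Kolmogorov–Smirnov test and its skewness indicator rely.

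We measure the amount of data by $m$, the minimum of $N_jp_j$ over states whose transition is not deterministic. Deterministic steps only rescale $\hat V_1$, so length has to be counted according to randomness. The *effective length* is

$$L=m\sum_{j<n}w_j,\qquad\text{where}\quad w_j=\operatorname{Var}[\hat p_j/p_j]=\frac{1-p_j}{N_jp_j}\le\frac1m.$$

If the $p_j$ stay away from $0$ and $1$ and all $N_j$ are of order $N$, then $L$ is of order $n$ and $m$ is of order $N$.

The only limit theorem we cite is Lévy's continuity theorem [8, Section 26]: if $\mathbb Ee^{itZ_k}\to e^{-t^2/2}$ for every real $t$, then $\Pr(Z_k\le x)\to\Phi(x)$. The convergence is uniform in $x$ because $\Phi$ is continuous.

## 3 Log-normality of Estimated State Values

The proof has three steps. We bound the moments of each factor in (2), compare the factor with a log-normal variable, and multiply. Throughout, $m\ge1$.

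### 3.1 Bounding the Moments of a Factor

**Lemma 3.1.** *For $j<n$, we have $v_j\asymp w_j$, $\ |\mathbb E\xi_j^3|+\mathbb E\xi_j^4=O(w_j/m)$, and $\mathbb E\xi_j^6=O(w_j/m^2)$.*

*Proof.* Drop the index, and assume $p<1$, since otherwise $\xi=w=0$. The variable $u=\hat p/p-1$ is a sum of independent centred terms bounded by $1/m$, with total variance $w\le1/m$. Expanding its powers gives

$$|\mathbb Eu^3|\le \frac wm,\qquad \mathbb Eu^4\le \frac w{m^2}+3w^2,\qquad \mathbb Eu^6\le \frac w{m^4}+\frac{25w^2}{m^2}+15w^3 .$$

So $u$ satisfies the moment bounds claimed for $\xi$, and so does $u+d$ for any constant $d=O(w)$.

On $[0,1]$ we have $f(0)=0$, $f'\asymp1$ and $f''=O(1)$. Choose $x_0\in[0,1]$ with $f(x_0)=\mathbb Ef(\hat p)\asymp p$. Taylor's formula at $p$ gives $f(x_0)-f(p)=O(p^2w)$, so $y=(\hat p-x_0)/p$ has the form $u+d$ above. Since $\xi=(f(\hat p)-f(x_0))/f(x_0)$,

$$|\xi|\asymp|y|,\qquad \xi=ay+O(y^2),\qquad\text{where}\quad a=pf'(x_0)/f(x_0)\asymp1 .$$

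The first relation transfers the even moment bounds from $y$ to $\xi$. Together the two give $\xi^3=a^3y^3+O(y^4)$, which transfers the third moment bound. □

The next lemma is needed only because the transitions of the last state are unrestricted.

**Lemma 3.2.** *We have $v_n=O(1/m)$.*

*Proof.* By (1), $\hat V_n=\hat p_n/(1-\gamma\hat R)$ with $\hat R=\sum_{k\le n}\hat p_{n,k}\prod_{l=k}^{n-1}f(\hat p_l)\in[0,1]$. Define $R$ and $V_n$ likewise from the true probabilities. Since $0\le f\le\gamma$, changing one factor at a time gives

$$|\hat R-R|\le\sum_{k\le n}\gamma^{n-k}|\hat p_{n,k}-p_{n,k}|+\sum_{l<n}\gamma^{n-1-l}|f(\hat p_l)-f(p_l)| .$$

Every frequency has variance at most $1/m$, so $\|\hat R-R\|_2=O(m^{-1/2})$. Also $\|\hat p_n-p_n\|_2\le p_nm^{-1/2}$. Hence $\|\hat V_n-V_n\|_2=O(p_nm^{-1/2})$, while $\mathbb E\hat V_n\ge p_n$. □

### 3.2 Comparing a Factor with a Log-normal Variable

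For real $s$, put $z=is$, $\ b=\binom z2=-(s^2+is)/2$, and $h=|s|+s^4$. We set $0^z=1$, so that $|x^z|=1$ for all $x\ge0$.

**Lemma 3.3.** *For $j<n$,*

$$\mathbb E(1+\xi_j)^z=(1+v_j)^b+O\Big(\frac{hw_j}m+\frac{w_j}{m^2}\Big).$$

*Proof.* The coefficients $\binom z1,\dots,\binom z4$ and $\binom b2$ are polynomials in $s$ of degree at most four that vanish at $0$, so they are $O(h)$. We claim that

$$\begin{aligned}(1+x)^z&=1+zx+bx^2+\tbinom z3x^3+O(hx^4+x^6)&&(x\ge-1),\\ (1+v)^b&=1+bv+O(hv^2)&&(v\ge0).\end{aligned}$$

For $|x|\le\frac12$, the first line is Taylor's formula. For $|x|>\frac12$, we have $|(1+x)^z-1|\le2=O(x^6)$, and the other three terms are $O(hx^4)$. The second line is Taylor's formula, since $\operatorname{Re}b\le0$.

Now put $x=\xi_j$ and $v=v_j$, take expectations, and subtract. We have $\mathbb E\xi_j=0$, the terms $1+bv_j$ cancel, and Lemma 3.1 bounds the rest. □

### 3.3 Multiplying over the Chain

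**Theorem 3.4** (Theorem 3.7 of [3], made precise). *Along any sequence of $M_0$ chains with $L\to\infty$ and $L=o(m^3)$, we have $\hat V_1\mathrel{\dot\sim}\ln\mathcal N(\mu,\sigma^2)$, with $\mu$ and $\sigma$ given by (3).*

*Proof.* The hypotheses give $m\to\infty$, and Lemmas 3.1 and 3.2 give $\sigma^2\asymp L/m$. Fix a real $t$ and take $s=t/\sigma$. Numbers in the closed unit disc satisfy $|\prod\alpha_j-\prod\beta_j|\le\sum|\alpha_j-\beta_j|$. So independence and Lemma 3.3 give

$$\mathbb E\prod_{j<n}(1+\xi_j)^z-\prod_{j<n}(1+v_j)^b=O\Big(|t|\sqrt{\frac L{m^3}}+\frac{t^4}L+\frac L{m^3}\Big)\longrightarrow0 .$$

By Lemma 3.2, $(1+s^2)v_n\to0$. Thus $(1+v_n)^b\to1$, and $(1+\xi_n)^z\to1$ in probability. All terms have modulus at most $1$, so the difference above still tends to $0$ when both products include $j=n$.

If $\hat V_1=0$, then some $\xi_j$ equals $-1$. This has probability at most $\sum_{j<n}\mathbb E\xi_j^6+v_n=O(L/m^3+1/m)\to0$. Put $Z=0$ on that event, and $Z=(\ln\hat V_1-\mu)/\sigma$ elsewhere. By (2) and (3),

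$$\mathbb Ee^{itZ}=e^{z\sigma^2/2}\,\mathbb E\prod_{j\le n}(1+\xi_j)^z+o(1)=e^{(z/2+b)\sigma^2}+o(1)=e^{-t^2/2}+o(1).$$

Lévy's theorem completes the proof. □

## 4 Skewness of Estimated State Values, and Limits of the Approximation

Evaluating Theorem 3.4 at $x=A$ gives $\Pr(\hat V_1\le A)=\Phi(\sigma/2)+o(1)$. This justifies the skewness indicator $\Phi(\sigma/2)-\frac12=\frac12\operatorname{erf}(\sigma/\sqrt8)$ of [3, Section 4.1]. We now ask whether the moments in (3) may be approximated, and whether the sample-size condition may be dropped.

### 4.1 Impact of Approximate Moments

For factors of the form $f(\hat p_j)$, Lemma 3.5 of [3] approximates the mean by $f(p_j)$ and the variance by $f'(p_j)^2p_j^2w_j$. Let $\tilde v_j$, $\tilde\mu$ and $\tilde\sigma$ be the results of these substitutions.

**Corollary 4.1.** *If $L\to\infty$ and $L=o(m)$, then $\hat V_1\mathrel{\dot\sim}\ln\mathcal N(\tilde\mu,\tilde\sigma^2)$.*

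*Proof.* The proof of Lemma 3.1 gives

$$\mathbb Ef(\hat p)=f(p)(1+O(w)),\qquad a=\frac{pf'(p)}{f(p)}(1+O(w)),\qquad \xi^2=a^2y^2+O(|y|^3).$$

By Cauchy–Schwarz, $\mathbb E|y|^3=O(w/\sqrt m)$, so $v=\tilde v\,(1+O(m^{-1/2}))$. Hence $m\to\infty$ implies $\tilde\sigma/\sigma\to1$. Moreover $\tilde\mu-\mu=O(\sigma^2)$, which is $o(\sigma)$ because $\sigma^2\asymp L/m\to0$. Apply Theorem 3.4. □

### 4.2 Impact of the Sample Size

The condition $L=o(m^3)$ is absent from [3], but some condition is unavoidable. With a fixed number of observations per state, a long homogeneous chain has $\hat V_1=0$ with probability close to $1$. On the chains used in the experiments of [3], both of our conditions are exact.

**Proposition 4.2.** *Fix $p\in(0,1)$. Let $p_j=p$ and $N_j=N$ for $j<n$, and let state $n$ have a deterministic rewarded loop. Let $n\to\infty$, with $N$ depending on $n$. Then*

*(a) $\hat V_1\mathrel{\dot\sim}\ln\mathcal N(\mu,\sigma^2)$ if and only if $n=o(N^3)$;*

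*(b) $\hat V_1\mathrel{\dot\sim}\ln\mathcal N(\tilde\mu,\tilde\sigma^2)$ if and only if $n=o(N)$.*

*Proof.* Put $q=1-p$. Since $m=Np$ and $L=(n-1)q$, sufficiency is already proved. Conversely, either approximation forces $q^N\le\Pr(\hat V_1=0)\to0$, so $N\to\infty$. Constants may now depend on $p$.

Let $\theta=f(p)$, $u=\hat p/p-1$ and $w=q/(Np)$. The identity $f(\hat p)/f(p)=(1+u)/(1+\theta u)$ gives

$$\frac{\mathbb Ef(\hat p)}{f(p)}=1-\theta(1-\theta)w+o(w),\qquad \xi=(1-\theta)\big(u-\theta(u^2-w)\big)+O(|u|^3+w^{3/2}). \tag{4}$$

The variable $u$ is bounded, with $\mathbb Eu^3=(1-p/q)w^2$, $\ \mathbb Eu^4\sim3w^2$ and $\mathbb Eu^6=O(w^3)$. Therefore

$$v\sim(1-\theta)^2w,\qquad \mathbb E\xi^3=(1-\theta)^3(1-p/q-6\theta)w^2+o(w^2),\qquad \mathbb E\xi^4\sim3v^2 .$$

Condition on $\hat V_1>0$. The $\hat p_j$ remain independent, each is at least $1/N$, and the moments of the bounded variable $\xi$ change by $O(q^N)$. Moreover,

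$$\ln(1+\xi)=\xi-\xi^2/2+\xi^3/3-\xi^4/4+O(|\xi|^5\ln N),\qquad \mathbb E|\xi|^5=O(w^{5/2}).$$

So $Y=\ln(1+\xi)+\frac12\ln(1+v)$ has conditional variance $O(w)$ and conditional mean

$$\frac{\mathbb E\xi^3}3-\frac{\mathbb E\xi^4}4-\frac{v^2}4+o(w^2)=-(1-\theta)^3\Big(\frac23+\frac p{3q}+\theta\Big)w^2+o(w^2).$$

Now $Z=(\ln\hat V_1-\mu)/\sigma$ is a sum of $n-1$ independent copies of $Y/\sigma$, and $\sigma^2\asymp nw$. Thus $Z$ has bounded variance and a negative mean of order $\sqrt{nw^3}$.

If variables of bounded variance converge in law to $\mathcal N(0,1)$, their means are bounded by Chebyshev's inequality, and then tend to $0$ by uniform integrability. The conditioning does not affect convergence in law, since $\Pr(\hat V_1>0)\to1$. Hence the approximation in (a) forces $nw^3\to0$.

For (b), equation (4) and $\tilde\sigma/\sigma\to1$ give $\tilde\mu-\mu\sim\theta(1-\theta)nw$. So $(\ln\hat V_1-\tilde\mu)/\tilde\sigma$ has bounded variance and a negative mean of order $\sqrt{nw}$. The same reasoning forces $nw\to0$. □

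In case (b) we have $\sigma\to0$. Hence, when the skewness of these chains persists in the limit, the first-order approximation of the means cannot be used in (3).

## 5 Conclusion and Future Work

The log-normality of an estimated value in an $M_0$ chain, together with its parameters, follows from the agreement of two binomial expansions. The argument allows unequal transition probabilities, unequal sample sizes and arbitrary transitions from the last state. For the homogeneous chains of Proposition 4.2, it proves the statement in every case in which it is true.

For strongly inhomogeneous chains our conditions are sufficient, and we do not claim that they are necessary. It also remains to extend the comparison to chains with backward transitions at every state. These lie outside Theorem 3.7 of [3], and their factors are dependent.
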